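\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\uno}{\mathbb{I}}
\newcommand{\seeproof}[1]{\noindent\textit{Proof:} See Appendix~\ref{#1} $\blacksquare$\medskip}

\begin{document}

\title{\bf Which infinity is within reach?\\ Limits of finite mixtures and a de Finetti theorem for normalized random measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalized Independent Finite Point Processes (Norm-IFPP) were proposed by Argiento and De Iorio as a common framework for finite and infinite mixtures. We determine exactly how far this framework extends. The limits of Norm-IFPP priors, with hyperpriors allowed, are the mixtures of Norm-IFPPs and of homogeneous normalized random measures with independent increments (NRMI). The proof also yields a characterization of NRMIs in terms of observables. An exchangeable sequence with infinitely many distinct values is directed by a mixture of NRMIs if and only if, each time a new value appears, the earlier values and their counts, listed in random order, are conditionally i.i.d. The mixing law is unique up to scale. For species sampling models we give two further criteria, one by random deletion of species and one by positive semidefiniteness. A Pitman--Yor process is within reach exactly when its concentration parameter is non-negative, and Beta$(a,b)$ stick-breaking exactly when $a\le1$. The hierarchical Dirichlet process with fixed parameters never is. We also classify the infinite partition structures that are invariant under thinning.
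\end{abstract}

\section{Introduction}

A mixture model describes a heterogeneous population by a density
\begin{equation*}
f(y\mid P)=\int_\Theta f(y\mid\theta)P(\dd\theta)=\sum_{j=1}^M w_jf(y\mid\tau_j),
\end{equation*}
where $f(\cdot\mid\theta)$ is a parametric kernel and $P$ is the mixing measure. The number $M$ of components may be finite or infinite. A sample occupies only $k$ of them, the clusters, and the prior on the weights $w_j$ governs how the sample is divided among these.

When $M=\infty$, a standard way to build the weights is to normalize a completely random measure. This gives the NRMIs of Kingman (1975) and Regazzini et al.\ (2003), whose posterior was found by James et al.\ (2009). The Dirichlet process, the Pitman--Yor process and the Gibbs-type priors can each be characterized by an assumption on the observations (Gnedin and Pitman, 2006; Bacallado et al., 2017). To our knowledge no such characterization is available for NRMIs, which are known only through their construction. It is therefore hard to tell whether a prior given in another form is an NRMI with a hyperprior on its L\'evy intensity.

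When $M<\infty$, the usual choice is a symmetric Dirichlet vector with a prior on $M$ (Richardson and Green, 1997; Miller and Harrison, 2018). Argiento and De Iorio (2019) replace it by $M$ normalized i.i.d.\ jumps with an arbitrary density $h$. They show that the resulting Norm-IFPP has a partition distribution and a posterior of the same form as an NRMI, and that the Dirichlet process is a limiting case. They offer the class as a framework which covers both finite and infinite mixtures.

The passage from finite to infinite mixtures has been studied in one direction: one starts from a given NRMI, or from its completely random measure, and builds an approximation with i.i.d.\ jumps (Ishwaran and Zarepour, 2002; Lee et al., 2019; Nguyen et al., 2020; Lijoi et al., 2024). Mena et al.\ (2026) represent general species sampling priors through finite measures, but without i.i.d.\ jumps. These results leave open which priors are limits of Norm-IFPPs, and how to recognize them.

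\subsection{Contribution of this work}

We answer both questions. We identify the closure of the Norm-IFPP class, and prove that the partition formula of Argiento and De Iorio has a converse which characterizes it. A single jump density, with no hyperprior, reaches every infinite prior in the closure.

From the same argument we obtain a de Finetti-type theorem for NRMIs, homogeneous or not, together with uniqueness of the mixing law. We then decide membership for the main families of nonparametric priors. Some answers are negative, and one of these is already visible with four observations. Another is positive and gives a representation that appears to be new: Beta$(a,b)$ stick-breaking with $a<1$ is a mixture of NRMIs.

Several ideas come from earlier work. For point processes that are not normalized, Mecke (1968) and Kallenberg (1975) characterized Cox processes through thinning. Normalization removes the scale of the jumps, so a convergent sequence of priors need not come from a convergent sequence of point processes. This is the main obstacle here. We also use the Poisson embedding of species discovery (Perman et al., 1992) and Doeblin's universal laws (Feller, 1971, Section XVII.9). The use of positive definiteness in de Finetti-type theorems goes back to Ressel (1985).

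Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:closure} describes the closure and Section~\ref{sec:char} characterizes NRMIs. Examples are in Section~\ref{sec:ex}, and Section~\ref{sec:end} concludes. Proofs are collected in the Appendix.

\section{Finite and Infinite Mixing Measures}
\label{sec:setup}

Let $\nabla$ be the set of sequences $w_1\ge w_2\ge\dots\ge0$ with $w_0:=1-\sum_{j\ge1}w_j\ge0$. It is compact under coordinatewise convergence. A species sampling model on an uncountable standard Borel space $\Theta$ is a random measure
\begin{equation*}
P=\sum_{j\ge1}w_j\delta_{\tau_j}+w_0P_0,
\end{equation*}
where the $\tau_j$ are i.i.d.\ from a non-atomic $P_0$, independently of $w$. We fix $P_0$ and call the law $\Pi$ of $w$ the \emph{prior}. Let $M$ be the number of positive weights if $w_0=0$, and let $M=\infty$ otherwise. The prior is \emph{infinite} if $M=\infty$ almost surely.

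The ties in a sample $\theta_1,\dots,\theta_n$ from $P$ define a partition with $k_n$ clusters. The probability $\pi(n_1,\dots,n_k)$ of a given partition with cluster sizes $n_1,\dots,n_k$ is the exchangeable partition probability function (eppf). We use three standard facts (Kingman, 1978; Pitman, 2006, Chapter 2). The ranked relative frequencies of the sample converge almost surely to $w$. The number $k_n$ increases almost surely to $M$. Priors converge weakly if and only if their eppfs converge pointwise. It is convenient to put
\begin{equation*}
\varphi(n_1,\dots,n_k)=\Gamma(n)\,\pi(n_1,\dots,n_k),\qquad n=n_1+\dots+n_k.
\end{equation*}

\begin{definition}
Let $S_1,\dots,S_m$ be i.i.d.\ from a law $h$ on $(0,\infty)$, with sum $T$, and let $\F(h,m)$ be the law of the ranked $S_j/T$. A Norm-IFPP prior is $\sum_{m\ge1}q_m\F(h,m)$, where $q$ is a probability mass function. We denote by $\C$ the weak closure of the set of all mixtures of the laws $\F(h,m)$.
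\end{definition}

Thus $\C$ consists of the limits of Norm-IFPP priors when hyperpriors are allowed, as they are in Argiento and De Iorio (2019). It is compact and convex, and it does not change if $h$ is required to have a density. By their Theorem 1, whose proof does not use the density, $\F(h,m)$ has
\begin{equation}
\label{eq:F}
\varphi(n_1,\dots,n_k)=\uno_{\{k\le m\}}\frac{m!}{(m-k)!}\int_0^\infty\big(\E\,\e^{-uS_1}\big)^{m-k}\prod_{j=1}^k\E\big[(uS_1)^{n_j}\e^{-uS_1}\big]\frac{\dd u}{u}.
\end{equation}

\begin{definition}
\label{def:nrmi}
Let $d$ be a finite measure on $\Theta$, the drift, and let $(S_j,\tau_j)$ be the points of a Poisson process on $(0,\infty)\times\Theta$ with intensity $\nu$. Suppose that $d$ and $\nu((0,\infty)\times\cdot)$ vanish on singletons, and that
\begin{equation*}
\Psi(u)=u\,d(\Theta)+\int(1-\e^{-us})\,\nu(\dd s,\dd\tau),\qquad u\ge0,
\end{equation*}
is finite and unbounded. The normalization of $d+\sum_jS_j\delta_{\tau_j}$ is an NRMI. It is homogeneous if $d=d_0P_0$ and $\nu=\rho\otimes P_0$. In that case we denote its prior by $\N(\Psi)$.
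\end{definition}

Our NRMIs thus have no fixed atoms, and $\N(\Psi)$ is infinite. Multiplying the drift and the jumps by a constant does not change an NRMI. We call $(d,\nu)$ \emph{standardized} if this constant is chosen so that $\Psi(1)=1$. The prior $\N(\Psi)$ has
\begin{equation}
\label{eq:N}
\varphi(n_1,\dots,n_k)=\int_0^\infty\e^{-\Psi(u)}\prod_{j=1}^kx_{n_j}(u)\frac{\dd u}{u},\qquad x_j(u)=(-1)^{j-1}u^j\Psi^{(j)}(u).
\end{equation}
See Pitman (2003) and James et al.\ (2009). A drift only adds $d_0u$ to the factor of each singleton, and this term is included in $x_1$.

\section{The Closure of the Norm-IFPP Class}
\label{sec:closure}

Both \eqref{eq:F} and \eqref{eq:N} are mixtures of products over the clusters. The first theorem shows that this common form characterizes $\C$.

\begin{theorem}
\label{thm:closure}
For any prior $\Pi$ the following are equivalent.
\begin{enumerate}[(a)]
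\item $\Pi\in\C$.
\item $\Pi$ is a mixture of priors of the forms $\F(h,m)$ and $\N(\Psi)$.
\item For every $k\ge1$ there is a measure $\mu_k$ on non-negative sequences $(x_1,x_2,\dots)$ such that
\begin{equation*}
\pi(n_1,\dots,n_k)=\frac1{\Gamma(n)}\int\prod_{j=1}^kx_{n_j}\,\mu_k(\dd x)\qquad\text{for all }n_1,\dots,n_k\ge1.
\end{equation*}
\end{enumerate}
In particular, an infinite prior is in $\C$ if and only if it is a mixture of homogeneous NRMIs.
\end{theorem}
\seeproof{app:closure}

No tightness or tail condition is imposed on the approximating jumps. If $\Pi\notin\C$, there is a sample size at which its partition law stays at a positive total variation distance from those of all Norm-IFPPs. The first obstruction that we give involves four observations.

\begin{corollary}
\label{cor:four}
Every $\Pi\in\C$ satisfies $2\,\pi(2,1)^2\le3\,\pi(1,1)\,\pi(2,2)$.
\end{corollary}
\noindent\textit{Proof:} By (c) with $k=2$ and the Cauchy--Schwarz inequality, $\varphi(2,1)^2\le\varphi(1,1)\varphi(2,2)$. $\blacksquare$\medskip

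The inequality has a predictive reading. Suppose that the first two observations differ and that the third repeats the first. The empirical frequency of the second value falls from $1/2$ to $1/3$. Its predictive probability cannot fall in a greater proportion, whatever $h$, $q$ and the hyperpriors may be.

Hyperpriors turn out to be unnecessary for infinite limits, and so is the freedom to vary $h$.

\begin{theorem}
\label{thm:universal}
There is a density $h_\star$ on $(0,\infty)$ such that every infinite prior in $\C$ is a limit of priors $\sum_mq^{(i)}_m\F(h_\star,m)$, for suitable laws $q^{(i)}$ of the number of components.
\end{theorem}
\seeproof{app:universal}

\section{Characterization of Normalized Random Measures}
\label{sec:char}

Let $\theta_1,\theta_2,\dots$ be any exchangeable sequence in $\Theta$, not necessarily from a species sampling model. Let $D_k$ be the time at which the $(k+1)$th distinct value appears. The first $D_k-1$ observations contain $k$ distinct values. List them in uniformly random order as $\theta_1^\star,\dots,\theta_k^\star$, and let $N_1,\dots,N_k$ be their counts among these observations. The pairs $(N_j,\theta_j^\star)$ are always finitely exchangeable. We call them \emph{conditionally i.i.d.}\ if their joint law is a mixture of laws $\eta^{\otimes k}$. No relation between different values of $k$ is assumed.

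\begin{theorem}
\label{thm:definetti}
Let $\theta_1,\theta_2,\dots$ be exchangeable, with infinitely many distinct values almost surely. The following are equivalent.
\begin{enumerate}[(a)]
\item The law of the directing measure $P$ is a mixture of laws of NRMIs.
\item For every $k$, the pairs $(N_1,\theta_1^\star),\dots,(N_k,\theta_k^\star)$ are conditionally i.i.d.
\item These pairs are conditionally i.i.d.\ for infinitely many $k$.
\end{enumerate}
In this case the mixing law of the standardized pair $(d,\nu)$ is unique.
\end{theorem}
\seeproof{app:definetti}

For a single subordinator, uniqueness up to scale is due to Pitman and Yor (1992, Lemma 7.5). Theorem~\ref{thm:definetti} shows that the hyperprior is identified as well. In particular, an NRMI is never a non-trivial mixture of NRMIs.

For species sampling models there are two more criteria. Given $p\in(0,1)$ and an infinite prior, retain each $w_j$, $j\ge1$, independently with probability $p$, multiply $w_0$ by $p$, and renormalize. The resulting prior $\mathcal T_p\Pi$ is the \emph{$p$-thinning} of $\Pi$.

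\begin{theorem}
\label{thm:criteria}
For an infinite prior $\Pi$ the following are equivalent.
\begin{enumerate}[(a)]
\item $\Pi$ is a mixture of homogeneous NRMIs, that is, $\Pi\in\C$.
\item The counts $N_1,\dots,N_k$ are conditionally i.i.d.\ for infinitely many $k$.
\item For every $p\in(0,1)$, $\Pi$ is the $p$-thinning of some infinite prior.
\item For every $j\ge1$, the kernel $(\mathbf n,\mathbf n')\mapsto\varphi(j,\mathbf n,\mathbf n')$ is positive semidefinite, where $\mathbf n$ and $\mathbf n'$ range over the finite, possibly empty, lists of positive integers.
\end{enumerate}
\end{theorem}
\seeproof{app:criteria}

Condition (c) says that the species of the population can be regarded as a random selection from an arbitrarily larger pool. Condition (d) is a complete list of inequalities: an infinite prior lies outside $\C$ exactly when one of countably many finite matrices, computed from its eppf, has a negative eigenvalue. One simple test concerns the probability $\pi(1^k)$ that $k$ observations are all distinct.

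\begin{corollary}
\label{cor:birthday}
Every infinite $\Pi\in\C$ satisfies $k!\,\pi(1^{k+1})\ge\pi(1,1)^k>0$ for all $k\ge1$.
\end{corollary}
\noindent\textit{Proof:} Draw $\Psi$ from the mixing law, and then draw $U$ with density $\Psi'(u)\e^{-\Psi(u)}$. By \eqref{eq:N},
\begin{equation}
\label{eq:moments}
\varphi(n_1,\dots,n_k,1)=\E\prod_{j=1}^kx_{n_j}(U).
\end{equation}
Hence $k!\,\pi(1^{k+1})=\E[x_1(U)^k]$ with $x_1(U)>0$, and Jensen's inequality applies. $\blacksquare$

\section{Important Examples}
\label{sec:ex}

\subsection{Pitman--Yor and Gibbs-type priors}

The Pitman--Yor process with discount $\sigma\in(0,1)$ and concentration $\vartheta>-\sigma$ has
\begin{equation*}
\frac{\pi(1,1)\pi(2,2)}{\pi(2,1)^2}=\frac{\vartheta+2}{\vartheta+3}.
\end{equation*}
Corollary~\ref{cor:four} therefore excludes every $\vartheta<0$. For $\vartheta=0$ the process is the normalized stable process, and for $\vartheta>0$ it is a mixture of normalized generalized gamma processes (Pitman and Yor, 1997, Proposition 21). So it belongs to $\C$ if and only if $\vartheta\ge0$.

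More generally, a prior is of Gibbs type with index $\sigma$ if $\pi(n_1,\dots,n_k)=V(n,k)\prod_j(1-\sigma)_{n_j-1}$, where $(\cdot)_r$ is the rising factorial. Examples are obtained by tilting the law of the jumps with $\Psi(u)=u^\sigma$ by a density $g(T)$, where $T$ is their sum (Pitman, 2003).

\begin{proposition}
\label{prop:gibbs}
An infinite Gibbs-type prior with index $\sigma\in(0,1)$ belongs to $\C$ if and only if it is a mixture of the trivial prior $w_0=1$ and of the generalized gamma priors $\N(\Psi)$, $\Psi(u)=(\beta+u)^\sigma-\beta^\sigma$, $\beta\ge0$. The stable prior tilted by $g$ belongs to $\C$ if and only if $g$ agrees almost everywhere with a completely monotone function.
\end{proposition}
\seeproof{app:gibbs}

This extends to arbitrary hyperpriors the theorem of Lijoi et al.\ (2008) that the only Gibbs-type NRMIs are the generalized gamma ones.

\subsection{Stick-breaking priors}

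Consider the weights $V_j\prod_{i<j}(1-V_i)$, with $V_j$ i.i.d.\ in $(0,1)$ (Ishwaran and James, 2001).

\begin{proposition}
\label{prop:stick}
If $\Prob(V_1\le v)=o(v)$ as $v\downarrow0$, the prior is not in $\C$. If $V_1\sim\mathrm{Beta}(a,b)$, the prior is in $\C$ if and only if $a\le1$. It is then the mixture of $\N(\Psi)$ over the random exponent
\begin{equation}
\label{eq:stick}
\Psi(u)=\int_0^\infty\Big\{1-\big(1+u\,\e^{-\zeta(t)}\big)^{-a}\Big\}\dd t,
\end{equation}
where $\zeta$ is the subordinator with Laplace exponent
\begin{equation*}
\Phi(z)=\frac{\Gamma(b)\Gamma(a+b+z)}{\Gamma(a+b)\Gamma(b+z)}-1.
\end{equation*}
\end{proposition}
\seeproof{app:stick}

The Dirichlet process, $a=1$, is the boundary case, with $\zeta(t)=t/b$. For $a<1$, the posterior description of James et al.\ (2009) applies conditionally on $\zeta$. Logit-normal stick lengths are excluded by the first assertion.

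\subsection{Hierarchical Dirichlet process}

Let $P$ be a Dirichlet process with base measure $\alpha Q$, where $Q$ is a Dirichlet process with base measure $\gamma P_0$ and $\alpha,\gamma>0$ are fixed (Teh et al., 2006). This is an infinite species sampling model. Observations are all distinct exactly when there are no ties at either level, so
\begin{equation*}
k!\,\pi(1^{k+1})=k!\prod_{i=1}^k\frac{\alpha\gamma}{(\alpha+i)(\gamma+i)}\le\frac{(\alpha\gamma)^k}{k!}.
\end{equation*}
This violates Corollary~\ref{cor:birthday} for large $k$. Hence the prior is not in $\C$, although each of its levels is.

\subsection{Priors invariant under thinning}

Starr et al.\ (2012) classified the random sequences that are invariant under every thinning, and made conjectures for partition structures. Mixtures of normalized stable priors are invariant (Pitman, 2018). Existence and uniqueness of the mixing law give the full classification for infinite priors, in a form which parallels the result for sequences. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process.

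\begin{proposition}
\label{prop:thin}
An infinite prior satisfies $\mathcal T_p\Pi=\Pi$ for all $p\in(0,1)$ if and only if it is a convex combination of the trivial prior $w_0=1$ and the law of
\begin{equation*}
w_j=\frac{\e^{-Z(\log\Gamma_j)}}{\sum_i\e^{-Z(\log\Gamma_i)}},\qquad j\ge1.
\end{equation*}
Here $Z$ is a non-decreasing right-continuous process on $\mathbb R$ with stationary increments, independent of $(\Gamma_j)$, with $Z(0)=0$ and $\int_0^\infty\e^{v-Z(v)}\dd v<\infty$ almost surely. Unless $\Pi$ is trivial, it determines the law of $Z$.
\end{proposition}
\seeproof{app:thin}

The choice $Z(v)=v/\sigma$ gives the normalized stable prior. Any non-deterministic two-sided subordinator with $\E Z(1)>1$ gives an invariant prior which, by uniqueness, is not a mixture of stable ones.

\section{Conclusions}
\label{sec:end}

The infinite priors that normalized i.i.d.\ jumps can reach are exactly the homogeneous NRMIs with a hyperprior. The Norm-IFPP and NRMI constructions are therefore the finite and infinite parts of one closed class, which can be recognized from the law of the observations. Several priors in common use lie outside it, and no choice of jump density or of prior on $M$ approximates them. We have not studied rates of approximation, and we claim uniqueness of the mixing law only in the infinite case. For i.i.d.\ stick lengths outside the beta family, Theorem~\ref{thm:criteria} gives a criterion, but we do not know an explicit equivalent condition on the law of $V_1$.

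\appendix
\section{Appendix: Proofs}

\subsection{Limits of normalized sums}

Theorem~\ref{thm:definetti} requires us to keep track of locations. Let $K$ be either a single point or $[0,1]$, and let $\mathcal P(K)$ be the space of probability measures on $K$. A finite measure $d$ on $K$ and points $(S_j,\tau_j)\in(0,\infty)\times K$ with $T=d(K)+\sum_jS_j\in(0,\infty)$ define
\begin{equation*}
X=(w,Q)\in\nabla\times\mathcal P(K),\qquad w=\text{ranked }(S_j/T),\qquad Q=\frac1T\Big(d+\sum_jS_j\delta_{\tau_j}\Big).
\end{equation*}
Let $\F(\eta,m)$ be the law of $X$ when $d=0$ and there are $m$ i.i.d.\ points with law $\eta$. Let $\N(d,\nu)$ be its law when the points are Poisson with intensity $\nu$ and $\Psi$ is finite and unbounded. For now, $d$ and $\nu$ may charge single locations. Let $\C_K$ be the closed convex hull of the laws $\F(\eta,m)$. It is compact and metrizable, it contains all mixtures of its elements, and it is $\C$ when $K$ is a point.

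Put $\X=[0,\infty]\times K$ and $c(s)=1-\e^{-s}$. Given a sequence $(\eta_i,m_i)$, let $T_i$ and $X_i$ be built from $m_i$ i.i.d.\ points with law $\eta_i$. Define two finite measures on the compact space $\X$:
\begin{equation*}
\lambda_i=m_i\,c\,\eta_i,\qquad\xi_i=\sum_{j\le m_i}c(S_j)\delta_{(S_j,\tau_j)}.
\end{equation*}
The random measure $\xi_i$ determines the points up to their order.

\begin{lemma}
\label{lem:conv}
Suppose that one of the following holds, with weak convergence on $\X$.
\begin{enumerate}[(i)]
\item $m_i\to\infty$ and $\lambda_i\to\lambda$. Let $\xi=\lambda|_{\{s=0\}}+\sum_jc(S_j)\delta_{(S_j,\tau_j)}$, where the points are Poisson with intensity $\lambda/c$ on $(0,\infty]\times K$.
\item $m_i=m$ and $\eta_i\to\eta$. Let $\xi=\sum_{j\le m}c(S_j)\delta_{(S_j,\tau_j)}$, where the points are i.i.d.\ from $\eta$.
\end{enumerate}
Then, on a suitable probability space, $\xi_i\to\xi$ almost surely. On the event $\xi(s=\infty)=0$ we have $T_i\to\int s/c(s)\,\dd\xi<\infty$. If also $\xi\ne0$, then $X_i$ converges to the pair $X$ defined by the drift $\xi|_{\{s=0\}}$ and the points with $0<S_j<\infty$.
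\end{lemma}

\begin{proof}
In case (i), for continuous $g\ge0$ on $\X$,
\begin{equation*}
\E\,\e^{-\int g\,\dd\xi_i}=\Big(1-\frac1{m_i}\int\frac{1-\e^{-cg}}{c}\,\dd\lambda_i\Big)^{m_i}\longrightarrow\exp\Big(-\int\frac{1-\e^{-cg}}{c}\,\dd\lambda\Big)=\E\,\e^{-\int g\,\dd\xi},
\end{equation*}
since the integrand extends continuously, with value $g$, to $s=0$. So $\xi_i\to\xi$ in law. In case (ii) this is immediate. Skorokhod's theorem gives almost sure convergence.

Suppose that $\xi(s=\infty)=0$. Only finitely many points of $\xi$ have $s\ge1$, so $\xi(s\ge R)=0$ for some finite $R\ge1$. Then $\xi_i(s\ge R)\to0$. Each point in this region has mass at least $c(1)$, so $\xi_i$ eventually has none there. Consequently the integrals of $g(\tau)s^r/c(s)$ converge, for every integer $r\ge1$ and continuous $g$. Taking $r=1$ gives the convergence of $T_i$, and of $Q$ when $\xi\ne0$. Taking $r\ge2$ gives that of the power sums $\sum_{j\ge1}w_j^r$. These are continuous on the compact set $\nabla$ and separate its points, so $w$ converges too.
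\end{proof}

It follows that $\N(d,\nu)\in\C_K$. Indeed, approximate $\lambda=\delta_0\otimes d+c\nu$ by finite measures $\lambda_i'$ with compact support in $(0,\infty)\times K$, and take integers $m_i\ge\max(i,\int c^{-1}\dd\lambda_i')$. Let $\eta_i$ be $\lambda_i'/(m_ic)$, with the missing mass placed at $s=m_i^{-2}$. Then $\lambda_i\to\lambda$, and Lemma~\ref{lem:conv} applies.

\begin{lemma}
\label{lem:choquet}
Every element of $\C_K$ is a mixture of laws $\F(\eta,m)$ and $\N(d,\nu)$.
\end{lemma}

\begin{proof}
By Choquet's theorem, every element of a compact metrizable convex set is a mixture of its extreme points (Phelps, 2001). It suffices to show that each extreme point $\Pi$ of $\C_K$ has one of the two forms, since the mixing law can then be lifted to the parameters by measurable selection. By Milman's theorem, the extreme points of a compact closed convex hull lie in the closure of the generating set. Hence $\Pi=\lim_i\F(\eta_i,m_i)$.

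\emph{Step 1: choice of scale.} Let $G_i(u)=\E\,\e^{-uT_i}$ and $\varepsilon_i=\sup_{u>0}\{-uG_i'(u)\}$. The function $-\log G_i$ is concave and vanishes at zero, so
\begin{equation}
\label{eq:concave}
-uG_i'(u)\le G_i(u)\log\{1/G_i(u)\}.
\end{equation}
By \eqref{eq:F}, \eqref{eq:concave} and the substitution $y=G_i(u)$, the eppf $\pi_i$ of the $i$th law satisfies
\begin{equation*}
\pi_i(1,1)\le\int_0^\infty\frac{uG_i'(u)^2}{G_i(u)}\dd u\le\int_0^1\min\Big\{\frac{\varepsilon_i}y,\log\frac1y\Big\}\dd y.
\end{equation*}
If $\varepsilon_i\to0$, the right side tends to zero, so the largest weight tends to one in probability. Under $\Pi$ we then have $w_1=1$ and $Q$ is a point mass. Thus $\Pi=\F(\eta,1)$ for some $\eta$.

Otherwise, pass to a subsequence and rescale the jumps so that
\begin{equation}
\label{eq:scale}
\E\big[T_i\e^{-T_i}\big]\ge\varepsilon>0\qquad\text{for all }i.
\end{equation}
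By \eqref{eq:concave}, $G_i(1)$ is bounded away from zero. Since $G_i(1)\le\e^{-\lambda_i(\X)}$, the masses $\lambda_i(\X)$ are bounded. Along a further subsequence, Lemma~\ref{lem:conv} applies. Define
\begin{equation*}
A_\infty=\{\xi(s=\infty)>0\},\qquad A_0=\{\xi=0\},\qquad A=(A_\infty\cup A_0)^c.
\end{equation*}
We have $T_i\to\infty$ on $A_\infty$ and $T_i\to0$ on $A_0$. Hence $\Prob(A)>0$, by \eqref{eq:scale}.

\emph{Step 2: the limit on $A$.} Let $\Pi_A$ be the law of $X$ given $A$. In case (i), the points with $s=\infty$ are independent of the others. If there is a drift, or if the intensity is infinite, then $\Pi_A$ has the form $\N(d,\nu)$. In all remaining cases, including (ii), there is no drift and the points with $0<s<\infty$ are i.i.d.\ given their finite number. Then $\Pi_A$ is a countable mixture of laws $\F(\eta',m')$. In every case $\Pi_A\in\C_K$.

\emph{Step 3: the limits on $A_\infty$ and $A_0$.} For all but countably many $R\in(0,\infty)$, we have $\xi(s=R)=0$ almost surely. For such $R$, the jumps of $\xi_i$ satisfy, almost surely,
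\begin{equation*}
\uno\{\max_jS_j>R\}\to\uno\{\xi(s>R)>0\},\qquad\sum_{j:S_j\le R}S_j\to\int_{\{s\le R\}}\frac s{c(s)}\,\dd\xi.
\end{equation*}
As $R\to\infty$, these limits tend to $\uno_{A_\infty}$ and to a finite random variable. A diagonal argument gives $R_i\to\infty$ such that the events $B_i=\{\max_jS_j>R_i\}$ satisfy $\Prob(B_i\triangle A_\infty)\to0$, and such that the sums of the jumps not exceeding $R_i$ are tight. On $B_i$ we have $T_i>R_i$, so deleting those jumps changes $X_i$ by an amount that tends to zero in probability. The remaining points are i.i.d.\ given their number, and $B_i$ is the event that this number is positive. So, if $\Prob(A_\infty)>0$, every limit point of the law of $X_i$ given $A_\infty$ lies in $\C_K$.

If $\Prob(A_0)>0$, the deterministic measure $\xi|_{\{s=0\}}$ is zero. Letting $R\downarrow0$, we find in the same way $r_i\to0$ such that $B_i'=\{\max_jS_j\le r_i\}$ satisfies $\Prob(B_i'\triangle A_0)\to0$. Given $B_i'$ the points are i.i.d. So every limit point of the law of $X_i$ given $A_0$ lies in $\C_K$.

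Altogether, $\Pi=\Prob(A)\Pi_A+\{1-\Prob(A)\}\Pi'$ for some $\Pi'\in\C_K$. Since $\Pi$ is extreme and $\Prob(A)>0$, we get $\Pi=\Pi_A$. If $\Pi_A$ is a countable mixture of laws $\F(\eta',m')$, extremality makes it equal to one of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closure}}
\label{app:closure}

Lemma~\ref{lem:choquet}, with $K$ a point, shows that (a) implies (b). Equations \eqref{eq:F} and \eqref{eq:N} show that (b) implies (c).

Assume (c). The probability that a sample of size $n$ has $k$ clusters whose sizes, in random order, are $n_1,\dots,n_k$ equals
\begin{equation}
\label{eq:sizes}
\frac{n!}{k!\prod_jn_j!}\,\pi(n_1,\dots,n_k).
\end{equation}
Fix $z\in(0,1)$ and give the sample size the independent law $z^n/(n\ell_z)$, $n\ge1$, where $\ell_z=-\log(1-z)$. By \eqref{eq:sizes} and (c), the probability of $k$ clusters with sizes $n_1,\dots,n_k$ becomes
\begin{equation*}
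\frac1{k!\,\ell_z}\int\prod_{j=1}^k\frac{x_{n_j}z^{n_j}}{n_j!}\,\mu_k(\dd x).
\end{equation*}
This is a finite measure on $\mathbb N^k$, so $\sum_jx_jz^j/j!<\infty$ for $\mu_k$-almost every $x$. Normalizing each non-zero sequence shows that the measure is a multiple of a mixture of i.i.d.\ laws. The law of the ranked frequencies, given $k$ clusters, therefore lies in $\C$. As $z\uparrow1$ the sample size tends to infinity in probability. Hence $\Pi(\cdot\mid M=k)\in\C$ whenever $\Pi(M=k)>0$.

The count behind \eqref{eq:sizes} also gives
\begin{equation}
\label{eq:discovery}
\Prob(D_k<\infty,\ N_1=n_1,\dots,N_k=n_k)=\frac{n!\,\pi(n_1,\dots,n_k,1)}{k!\prod_jn_j!}=\frac{\varphi(n_1,\dots,n_k,1)}{k!\prod_jn_j!}.
\end{equation}
By (c) for $k+1$, this too is a multiple of a mixture of i.i.d.\ laws. So the law of the ranked frequencies at time $D_k-1$, given $D_k<\infty$, lies in $\C$. Almost surely $\{D_k<\infty\}=\{M>k\}$, and $D_k>k$. Letting $k\to\infty$ gives $\Pi(\cdot\mid M=\infty)\in\C$ whenever $\Pi(M=\infty)>0$. Thus $\Pi$ is a countable mixture of elements of $\C$, which proves (a).

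The last assertion holds because $M<\infty$ under every $\F(h,m)$. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}
\label{app:universal}

We adapt Doeblin's construction. Choose finite measures $\lambda_i'$, each with a density and with compact support in $(0,\infty)$, such that every finite measure on $[0,\infty]$ is the weak limit of a subsequence. Let $\rho_i=\lambda_i'/c$, with total mass $|\rho_i|$. Take integers $1=m_0<m_1<\cdots$ with $m_{i-1}|\rho_i|/m_i\le2^{-i}$.

Define $b_i$ and $h_i$ recursively. Let $t_i\ge1$ bound the supports of $h_1,\dots,h_{i-1}$, put $b_i=2^im_it_i$, and let $h_i$ be the image of $\rho_i/m_i$ under $s\mapsto b_is$. The masses of the $h_i$ sum to at most one. Let $h_\star$ be $\sum_ih_i$, with the missing mass spread uniformly on $(0,1)$.

Let $\eta_i$ be the law of $S/b_i$ for $S\sim h_\star$. Then $m_ic\,\eta_i-\lambda_i'$ is a non-negative measure with mass at most
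\begin{equation*}
\frac{m_it_i}{b_i}+m_i\sum_{j>i}\frac{|\rho_j|}{m_j}\le2^{1-i}.
\end{equation*}
By Lemma~\ref{lem:conv}, every $\N(\Psi)$ is the limit of a subsequence of $\F(h_\star,m_i)$. The closure of the set of priors $\sum_mq_m\F(h_\star,m)$ is convex, so it contains all mixtures of the $\N(\Psi)$. Theorem~\ref{thm:closure} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:definetti}}
\label{app:definetti}

The statement is invariant under Borel isomorphisms, so we take $\Theta=K=[0,1]$.

\emph{(a) implies (b).} It suffices to treat one NRMI. Given $\mu=d+\sum_jS_j\delta_{\tau_j}$, let observations arrive as a Poisson process on $(0,\infty)\times\Theta$ with intensity $\dd u\,\mu(\dd\theta)$. In order of arrival they form a sample from $P$. Attach to each distinct value its set of arrival times. Since $d$ and $\nu$ charge no single location, the marking and superposition theorems show that these marked values form a Poisson process, in which the values coming from $d$ arrive only once. The mean number of values in a set $B$ with exactly $j\ge1$ arrivals before time $u$ is $x_j(u,B)/j!$, where
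\begin{equation*}
x_j(u,B)=u\,d(B)\,\uno_{\{j=1\}}+\int_{(0,\infty)\times B}(us)^j\e^{-us}\,\nu(\dd s,\dd\tau).
\end{equation*}
The first arrival times form a Poisson process with continuous mean function $\sum_jx_j(u,\Theta)/j!=\Psi(u)$. Given that the $(k+1)$th of these times equals $u$, the $k$ earlier marked values, in random order, are i.i.d. Each has count $j$ and lies in $B$ with probability $x_j(u,B)/\{j!\,\Psi(u)\}$. This proves (b).

\emph{Uniqueness.} The $(k+1)$th first arrival time has density $\Psi^k\e^{-\Psi}\Psi'/k!$. Draw $(d,\nu)$ from a mixing law, and then draw $U$ with density $\Psi'\e^{-\Psi}$. The previous paragraph gives
\begin{equation*}
\Prob\big(N_j=n_j,\ \theta_j^\star\in B_j,\ j\le k\big)=\frac1{k!\prod_jn_j!}\,\E\prod_{j=1}^kx_{n_j}(U,B_j).
\end{equation*}
So the law of the observations determines all mixed moments of the variables $x_j(U,B)$. We have $0\le x_j(U,B)\le j!\,\Psi(U)$, and $\Psi(U)$ is standard exponential. The moments therefore determine the joint law of the random measures $x_j(U,\cdot)$, $j\ge1$.

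Let $(d_U,\nu_U)$ be obtained by multiplying the drift and the jumps by $U$. Then $x_j(U,B)$ is the moment of order $j-1$ of the measure $d_U(B)\delta_0+s\e^{-s}\nu_U(\dd s\times B)$. This measure has a finite exponential moment, so it is determined by its moments. Thus $(d_U,\nu_U)\mapsto(x_j(U,\cdot))_{j\ge1}$ is an injective Borel map between standard Borel spaces, and the law of $(d_U,\nu_U)$ is determined. Finally, $(d_U,\nu_U)$ and $(d,\nu)$ have the same standardization.

\emph{(c) implies (a).} Consider the pair formed by the ranked frequencies and the empirical measure of the first $D_k-1$ observations. For each $k$ as in (c), its law is a mixture of laws $\F(\eta,k)$, with the counts $N_j$ as jumps. As $k\to\infty$ the pair converges almost surely to $(w(P),P)$, where $w(P)$ lists the atom masses of $P$ in decreasing order. So the law of $(w(P),P)$ is in $\C_K$, and Lemma~\ref{lem:choquet} applies. The laws $\F(\eta,m)$ receive no weight, because there are infinitely many distinct values.

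It remains to exclude fixed locations. For almost every $\N(d,\nu)$ in the mixture, $\sum_\tau Q(\{\tau\})^2=\sum_{j\ge1}w_j^2$ almost surely. The left side is strictly larger if $d$ has an atom or if two Poisson points share a location. The latter event has positive probability if $\nu$ charges a single location. Hence $(d,\nu)$ satisfies Definition~\ref{def:nrmi}.

Since (b) trivially implies (c), the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:criteria}}
\label{app:criteria}

Assume (a). Then (b) follows from Theorem~\ref{thm:definetti}. Poisson thinning gives $\mathcal T_p\N(\Psi)=\N(p\Psi)$, so $\N(\Psi)=\mathcal T_p\N(\Psi/p)$ and (c) holds. By \eqref{eq:N}, the quadratic forms in (d) are integrals of $x_j$ times a square, so (d) holds.

\emph{(b) implies (a).} Along the given values of $k$, the law of the ranked frequencies at time $D_k-1$ lies in $\C$ and converges to $\Pi$.

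\emph{(c) implies (a).} Fix $w$ with $M=\infty$ and put $t=-\log(1-p)$. Take $Z_j$ copies of each positive weight $w_j$, $j\ge1$, where the $Z_j$ are independent Poisson variables with mean $t$, and add the drift $pw_0$. After normalization by the total $T$, this is a prior $\N(\Psi)$, with $\rho=t\sum_j\delta_{w_j}$. Keeping only one copy of each weight with $Z_j\ge1$ gives the $p$-thinning of $w$. By the identity $\E[Z_jg(Z_j)]=t\,\E[g(Z_j+1)]$, the expected fraction of mass discarded is at most
\begin{equation*}
\sum_j\E\,\frac{w_jZ_j(Z_j-1)}T=t\sum_j\E\,\frac{w_jZ_j}{T+w_j}\le t.
\end{equation*}
Samples of size $n$ from the two models can thus be coupled to agree with probability at least $1-nt$. Averaging over $w$, the eppf of any $p$-thinning is within $nt$ of that of a mixture of homogeneous NRMIs, at each sample size $n$. Letting $p\downarrow0$ gives $\Pi\in\C$.

\emph{(d) implies (b).} We use the following theorem of Nussbaum (1965); see Schm\"udgen (2017, Chapter 14). Let $\mathcal L$ be a linear functional on $\mathbb R[x_1,\dots,x_r]$ which is non-negative on squares and satisfies $\sum_k\mathcal L(x_i^{2k})^{-1/(2k)}=\infty$ for each $i$. Then $\mathcal L$ is integration against a unique measure on $\mathbb R^r$.

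Define $\mathcal L_j(x_{n_1}\cdots x_{n_k})=\varphi(j,n_1,\dots,n_k)$ for $k\ge0$. By (d), $\mathcal L_j$ is non-negative on squares. Since \eqref{eq:sizes} is at most one,
\begin{equation*}
\mathcal L_j(x_i^k)\le(k+1)!\;j!\;(i!)^k.
\end{equation*}
Nussbaum's theorem applies for every $r$. By its uniqueness statement and Kolmogorov's extension theorem, $\mathcal L_j$ is represented by a finite measure $\omega_j$ on $\mathbb R^{\mathbb N}$. The same bound shows that each $|x_i|$ has a finite exponential moment under $\omega_j$.

The signed measures $x_j\omega_1$ and $x_1\omega_j$ have the same moments, because $\varphi$ is symmetric. Their finite-dimensional Fourier transforms are analytic, so the measures coincide. It follows that $x_1x_j\omega_1=x_1^2\omega_j\ge0$, and that $x_j=0$ almost everywhere for $\omega_1$ on $\{x_1=0\}$. Hence, $\omega_1$-almost everywhere, the coordinates are all non-negative or all non-positive. For even $k$ this gives
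\begin{equation*}
\varphi(n_1,\dots,n_k,1)=\int\prod_{j=1}^k|x_{n_j}|\,\omega_1(\dd x).
\end{equation*}
By \eqref{eq:discovery}, the counts are conditionally i.i.d.\ for every even $k$. \qed

\subsection{Proof of Proposition~\ref{prop:gibbs}}
\label{app:gibbs}

Sufficiency follows from Theorem~\ref{thm:closure}. Conversely, let $\Pi$ be a mixture of priors $\N(\Psi)$, and put $y_j=x_j(U)/(1-\sigma)_{j-1}$ in \eqref{eq:moments}. By the Gibbs form, $\E(y_1^2y_3^2)$, $\E(y_1y_2^2y_3)$ and $\E(y_2^4)$ all equal $\Gamma(9)V(9,5)$. So $\E(y_1y_3-y_2^2)^2=0$. Given $\Psi$, the variable $U$ has a positive density. Hence almost every $\Psi$ satisfies
\begin{equation*}
(1-\sigma)\Psi'\Psi'''=(2-\sigma)(\Psi'')^2\qquad\text{on }(0,\infty).
\end{equation*}
This says that the positive non-decreasing function $(\Psi')^{-1/(1-\sigma)}$ is affine. If it is constant, $\N(\Psi)$ is trivial. Otherwise a rescaling gives $\Psi(u)=(\beta+u)^\sigma-\beta^\sigma$ with $\beta\ge0$.

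This last prior is the stable prior tilted by $\exp(\beta^\sigma-\beta T)$. Under the stable law, $T$ has a positive density and is a function of the weights, since $jw_j^\sigma\to T^{-\sigma}/\Gamma(1-\sigma)$. A tilted prior therefore determines $g$ almost everywhere, and it has $w_0=0$. So it lies in $\C$ if and only if $g(t)$ is a mixture of the functions $\exp(\beta^\sigma-\beta t)$. By Bernstein's theorem and $\E\,g(T)=1$, this is equivalent to complete monotonicity. \qed

\subsection{Proof of Proposition~\ref{prop:stick}}
\label{app:stick}

Conditioning on the number of observations that fall on the first stick gives, for $n\ge2$,
\begin{equation*}
\frac{\pi(1^n)}{\pi(1^{n-1})}=\frac{n\,\E[V_1(1-V_1)^{n-1}]}{1-\E(1-V_1)^n}.
\end{equation*}
We have $v(1-v)^{n-1}\le2(n-1)^{-1}\e^{-(n-1)v/2}$. If $\Prob(V_1\le v)=o(v)$, then $\E\,\e^{-tV_1}=o(1/t)$ as $t\to\infty$, and the ratio is $o(1/n)$. Thus $\{k!\,\pi(1^{k+1})\}^{1/k}\to0$, and Corollary~\ref{cor:birthday} shows that $\Pi\notin\C$. This covers Beta$(a,b)$ with $a>1$.

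For the converse we first extend the series of Bondesson (1982) for the gamma process. Let $G_j\sim\mathrm{Gamma}(a,1)$ and $W_j\sim\mathrm{Beta}(b,a)$ be independent, and put
\begin{equation*}
S_j=G_jW_1\cdots W_j,\qquad H_j=\sum_{i\ge j}G_iW_j\cdots W_i=W_j(G_j+H_{j+1}).
\end{equation*}
For $H$ independent of $(G_j,W_j)$, the map $H\mapsto W_j(G_j+H)$ preserves the Gamma$(b,1)$ law. Iterating it, and using $W_j\cdots W_i\to0$, shows that $H_j\sim\mathrm{Gamma}(b,1)$. Define
\begin{equation*}
V_j=\frac{S_j}{\sum_{i\ge j}S_i}=\frac{G_j}{G_j+H_{j+1}}.
\end{equation*}
This variable is Beta$(a,b)$ and is independent of $G_j+H_{j+1}$. For fixed $k$, backward induction on $j$ shows that $H_j,V_j,\dots,V_k$ are independent. So the normalized $S_j$ are Beta$(a,b)$ stick-breaking weights.

We next write the renewal process $-\log(W_1\cdots W_j)$ as a Cox process, in the manner of Kingman (1964). For $a=1$, $\Phi(z)=z/b$. For $a<1$, analytic continuation of the beta integral gives
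\begin{equation*}
\Phi(z)=\frac{a\,\Gamma(b)}{\Gamma(1-a)\Gamma(a+b)}\int_0^\infty(1-\e^{-zy})\frac{\e^{-(a+b)y}}{(1-\e^{-y})^{1+a}}\dd y.
\end{equation*}
In both cases $\Phi$ is the Laplace exponent of a subordinator $\zeta$. Take $\zeta$, $(\Gamma_j)$ and $(G_j)$ independent. The sequence $\zeta(\Gamma_j)$ has i.i.d.\ increments with Laplace transform $1/\{1+\Phi(z)\}=\E\,W_1^z$. Hence $(S_j)$ has the law of $(G_j\e^{-\zeta(\Gamma_j)})$. Given $\zeta$, these points form a Poisson process with exponent \eqref{eq:stick}. The exponent is finite and unbounded, because the points are summable and infinite in number. \qed

\subsection{Proof of Proposition~\ref{prop:thin}}
\label{app:thin}

By Theorem~\ref{thm:criteria}, an invariant prior is a mixture of priors $\N(\Psi)$. Write $[\Psi]$ for the class of $\Psi$ up to rescaling. By uniqueness in Theorem~\ref{thm:definetti}, a mixture is invariant if and only if $[p\Psi]$ has the law of $[\Psi]$ for all $p\in(0,1)$. These maps are invertible, so the same then holds for all $p>0$.

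Let $R(t)=\inf\{s>0:\rho(s,\infty)\le t\}$ for $t>0$. The jumps can be represented as the positive terms of $(R(\Gamma_j))$. Multiplying $\Psi$ by $p$ sends $(d_0,R)$ to $(pd_0,R(\cdot/p))$, and preserves the event $d_0>0$.

On that event put $J(t)=d_0^{-1}\int_t^\infty R(y)\dd y$, and elsewhere put $J(t)=0$. This quantity is finite and depends only on $[\Psi]$. Multiplication by $p$ turns $J(1)$ into $J(1/p)$, so under invariance the law of $J(t)$ does not depend on $t$. Since $J(t)\to0$ as $t\to\infty$, $J$ vanishes almost surely. Thus $d_0>0$ forces $\rho=0$, which is the trivial prior.

If $d_0=0$, then $\rho$ is infinite and $R>0$. The formula $Z(v)=\log R(1)-\log R(\e^v)$ is a bijection between such classes $[\Psi]$ and the non-decreasing right-continuous functions with $Z(0)=0$ and $\int_0^\infty\e^{v-Z(v)}\dd v<\infty$. Its inverse takes $\rho$ to be the image of Lebesgue measure under $t\mapsto\e^{-Z(\log t)}$. Multiplication by $p=\e^{-r}$ becomes $Z\mapsto Z(r+\cdot)-Z(r)$. Invariance is therefore equivalent to stationarity of the increments, and the law of $Z$ is unique because that of $[\Psi]$ is. \qed

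\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Argiento, R. and De Iorio, M. (2019) Is infinity that far? A Bayesian nonparametric perspective of finite mixture models. arXiv:1904.09733.
\item Bacallado, S., Battiston, M., Favaro, S. and Trippa, L. (2017) Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. \textit{Statist. Sci.}, \textbf{32}, 487--500.
\item Bondesson, L. (1982) On simulation from infinitely divisible distributions. \textit{Adv. Appl. Probab.}, \textbf{14}, 855--869.
\item Feller, W. (1971) \textit{An Introduction to Probability Theory and Its Applications, vol. II}, 2nd edn. Wiley.
\item Gnedin, A. and Pitman, J. (2006) Exchangeable Gibbs partitions and Stirling triangles. \textit{J. Math. Sci.}, \textbf{138}, 5674--5685.
\item Ishwaran, H. and James, L. F. (2001) Gibbs sampling methods for stick-breaking priors. \textit{J. Amer. Statist. Assoc.}, \textbf{96}, 161--173.
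\item Ishwaran, H. and Zarepour, M. (2002) Exact and approximate sum representations for the Dirichlet process. \textit{Canad. J. Statist.}, \textbf{30}, 269--283.
\item James, L. F., Lijoi, A. and Pr\"unster, I. (2009) Posterior analysis for normalized random measures with independent increments. \textit{Scand. J. Statist.}, \textbf{36}, 76--97.
\item Kallenberg, O. (1975) Limits of compound and thinned point processes. \textit{J. Appl. Probab.}, \textbf{12}, 269--278.
\item Kingman, J. F. C. (1964) On doubly stochastic Poisson processes. \textit{Proc. Cambridge Philos. Soc.}, \textbf{60}, 923--930.
\item Kingman, J. F. C. (1975) Random discrete distributions. \textit{J. R. Statist. Soc. B}, \textbf{37}, 1--15.
\item Kingman, J. F. C. (1978) The representation of partition structures. \textit{J. London Math. Soc.}, \textbf{18}, 374--380.
\item Lee, J., Miscouridou, X. and Caron, F. (2019) A unified construction for series representations and finite approximations of completely random measures. arXiv:1905.10733.
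\item Lijoi, A., Pr\"unster, I. and Rigon, T. (2024) Finite-dimensional discrete random structures and Bayesian clustering. \textit{J. Amer. Statist. Assoc.}, \textbf{119}, 929--941.
\item Lijoi, A., Pr\"unster, I. and Walker, S. G. (2008) Investigating nonparametric priors with Gibbs structure. \textit{Statist. Sinica}, \textbf{18}, 1653--1668.
\item Mecke, J. (1968) Eine charakteristische Eigenschaft der doppelt stochastischen Poissonschen Prozesse. \textit{Z. Wahrsch. verw. Gebiete}, \textbf{11}, 74--81.
\item Mena, R. H., Merkatas, C., Nicoleris, T. and Rodr\'iguez, C. E. (2026) Exact two-stage finite-mixture representations for species sampling processes. arXiv:2512.24414.
\item Miller, J. W. and Harrison, M. T. (2018) Mixture models with a prior on the number of components. \textit{J. Amer. Statist. Assoc.}, \textbf{113}, 340--356.
\item Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2020) Independent finite approximations for Bayesian nonparametric inference. arXiv:2009.10780.
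\item Nussbaum, A. E. (1965) Quasi-analytic vectors. \textit{Ark. Mat.}, \textbf{6}, 179--191.
\item Perman, M., Pitman, J. and Yor, M. (1992) Size-biased sampling of Poisson point processes and excursions. \textit{Probab. Theory Related Fields}, \textbf{92}, 21--39.
\item Phelps, R. R. (2001) \textit{Lectures on Choquet's Theorem}, 2nd edn. Springer.
\item Pitman, J. (2003) Poisson--Kingman partitions. In \textit{Science and Statistics: a Festschrift for Terry Speed}, 1--34. IMS.
\item Pitman, J. (2006) \textit{Combinatorial Stochastic Processes}. Springer.
\item Pitman, J. (2018) Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.
\item Pitman, J. and Yor, M. (1992) Arcsine laws and interval partitions derived from a stable subordinator. \textit{Proc. London Math. Soc.}, \textbf{65}, 326--356.
\item Pitman, J. and Yor, M. (1997) The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \textit{Ann. Probab.}, \textbf{25}, 855--900.
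\item Regazzini, E., Lijoi, A. and Pr\"unster, I. (2003) Distributional results for means of normalized random measures with independent increments. \textit{Ann. Statist.}, \textbf{31}, 560--585.
\item Ressel, P. (1985) De Finetti-type theorems: an analytical approach. \textit{Ann. Probab.}, \textbf{13}, 898--922.
\item Richardson, S. and Green, P. J. (1997) On Bayesian analysis of mixtures with an unknown number of components. \textit{J. R. Statist. Soc. B}, \textbf{59}, 731--792.
\item Schm\"udgen, K. (2017) \textit{The Moment Problem}. Springer.
\item Starr, S., Vermesi, B. and Wei, A. (2012) About thinning invariant partition structures. \textit{J. Stat. Phys.}, \textbf{148}, 325--344.
\item Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M. (2006) Hierarchical Dirichlet processes. \textit{J. Amer. Statist. Assoc.}, \textbf{101}, 1566--1581.
\end{list}

\end{document}
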